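# Monotone deformation of bands, and absence of spurious minima in an inverse Hill's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any two one-dimensional periodic Schrödinger operators (Hill's operators) with the same period are joined by a continuous path of such operators along which every Bloch eigenvalue, in every band and at every quasi-momentum, is monotone. We deduce that, for a realisable target, all local minimisers of the least-squares functional of the inverse band structure problem are global, for any number of bands and any choice of quasi-momenta. This fails for general targets, but holds for every continuous target if the error is measured in the uniform norm. We also determine which finite sets of distinct Bloch eigenvalues fix the whole band structure. The main tool is a nonlinear version of Descartes' rule of signs.

## 1 Introduction

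This article studies how the bands of a Hill's operator $A^V=-\frac{d^2}{dx^2}+V$ can be deformed. Here $V$ is a real $2\pi$-periodic potential, and the $m$-th band is the function $q\mapsto\varepsilon^V_{q,m}$ giving the $m$-th Bloch eigenvalue at quasi-momentum $q$.

Bakhta, Ehrlacher and Gontier [3] proposed to design a potential by minimising the least-squares distance between its first bands and given target functions. For one band, they proved that a minimiser exists among measures with a suitable lower bound. In their numerical tests the targets are the bands of a known potential. Different descent methods end at different potentials, which they attribute to different local minima in a complex landscape [3, Section 4.3]. This suggests a question about the bands themselves: *can one always pass from a potential to a target potential in such a way that no Bloch eigenvalue ever moves away from its target value?*

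There are reasons to doubt it. An arc of one band determines all the bands, so the eigenvalues cannot be moved independently. Every point where the two band structures cross must stay fixed during the whole deformation. The segment $(1-t)V+tW$ fails already when $W\neq V$ is a translate of $V$, since the ground state energy then rises and falls. We show that the answer is nevertheless positive, and use this to describe the landscape of the inverse problem.

The closest result on such landscapes that we know is due to Röhrl [16]. For the Sturm–Liouville problem with two spectra, he proved that every critical point of the least-squares functional is a global minimiser, because the gradients of the eigenvalues are linearly independent. For bands, both the argument and its conclusion fail. At a constant potential all simple Bloch eigenvalues have the same gradient, so the best constant is a critical point whenever the sampled eigenvalues are simple. Extremal problems for a single band or gap under pointwise constraints are treated in [2, 7]. We are not aware of an earlier result on simultaneous monotone deformation, or of one excluding spurious local minima for the functional of [3].

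Our proofs use the conformal maps of Marchenko and Ostrovskii [15], extended to singular potentials by Korotyaev [11, 12]. Comparing such maps for nested domains is a classical source of inequalities for band lengths and effective masses [5, 8]. We compare two arbitrary domains through their intersection, and obtain a rule of signs. The way we count sign changes is modelled on the linear theory of Chebyshev systems and moment spaces [9]. The passage from small monotone steps to a path follows Menger's construction of metric segments, which is familiar in approximation theory [1, 4].

Section 2 recalls the parametrisation of band structures and states the results. The rule of signs and the deformation theorem are proved in Section 3, and their consequences in Section 4. Section 5 exhibits a spurious local minimum for a target which is not realisable.

## 2 Parametrisation of band structures, and main results

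### 2.1 Bands and gaps

Let $H^{-1}_{\rm per,r}$ be the space of real $2\pi$-periodic distributions of class $H^{-1}$. For $V\in H^{-1}_{\rm per,r}$ and $q\in[0,1/2]$, let $\varepsilon^V_{q,1}\le\varepsilon^V_{q,2}\le\cdots$ be the eigenvalues of the operator $(-i\frac d{dx}+q)^2+V$ on $L^2_{\rm per}$, with form domain $H^1_{\rm per}$. Each band depends continuously on $V$, uniformly in $q$ (see [6, Theorem 4.1] and [3, Proposition 3.1]). Two potentials are *isospectral* if they have the same bands.

We call $\mathcal B:=[0,1/2]\times\mathbb N^*$ the set of *band points*, and set $\mathcal B^\circ:=(0,1/2)\times\mathbb N^*$. The unfolded momentum of $(q,m)$ is $\frac{m-1}2+q$ for odd $m$, and $\frac m2-q$ for even $m$. Gaps are labelled by $n\in\mathcal G:=\mathbb N^*$. We order $\mathcal B\cup\mathcal G$ by

$$\text{band }1\prec\text{gap }1\prec\text{band }2\prec\text{gap }2\prec\cdots,$$

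each band being ordered by increasing unfolded momentum. The *edges* of the gap $n$ are the last point $n^-$ of the band $n$ and the first point $n^+$ of the band $n+1$. The gap is *closed* if the eigenvalues at its edges coincide, and *open* otherwise.

### 2.2 The Marchenko–Ostrovskii parametrisation

For a non-negative sequence $h=(h_n)_{n\ge1}$, set

$$\Omega(h):=\{k\in\mathbb C,\ \operatorname{Re}k>0,\ \operatorname{Im}k>0\}\setminus\bigcup_{n\ge1}\left[\tfrac n2,\tfrac n2+ih_n\right].$$

On the boundary of $\Omega(h)$, we always distinguish the two sides of a slit. We denote by $\mathbb C_+$ the upper half-plane, and by $\Delta_V$ the discriminant of $A^V$ (half the trace of the monodromy matrix), which is an entire function. The following result goes back to [15]. For $H^{-1}$ potentials it is due to Korotyaev [11, 12] (see also [13, Section 2]). We state it for the period $2\pi$ and in the energy variable.

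**Proposition 2.1.** *For all $V\in H^{-1}_{\rm per,r}$, there are a non-negative sequence $h^V\in\ell^2$ and a conformal bijection $k_V:\mathbb C_+\to\Omega(h^V)$, extending to a homeomorphism up to the boundary, with the following properties.*

1. *One has $\cos(2\pi k_V)=\Delta_V$, and $k_V(E)^2/E\to1$ as $E\to-\infty$.*
2. *The map $k_V$ sends $(-\infty,\varepsilon^V_{0,1}]$ onto $i[0,\infty)$, the $m$-th spectral band increasingly onto $[\frac{m-1}2,\frac m2]$, and the $n$-th gap onto the two sides of the $n$-th slit. It sends $\varepsilon^V_{q,m}$ to the unfolded momentum of $(q,m)$. In particular, the gap $n$ is closed if and only if $h_n^V=0$.*
3. *There is a homeomorphism $V\mapsto(\varepsilon^V_{0,1},\zeta^V)$ from $H^{-1}_{\rm per,r}$ onto $\mathbb R\times\ell^2(\mathbb N^*,\mathbb C)$ such that $|\zeta^V_n|=h_n^V$ for all $n$.*

If $h^V=h^W$, then $k_W^{-1}\circ k_V$ is an automorphism of $\mathbb C_+$ which is asymptotic to the identity at $-\infty$, hence a translation. Band structures are therefore parametrised by

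$$p^V:=(\varepsilon^V_{0,1},h^V)\in\mathcal P:=\{(e,h)\in\mathbb R\times\ell^2,\ h_n\ge0\text{ for all }n\},$$

and changing $e$ shifts all the bands by the same constant. For $p=p^V$, we write $k_p:=k_V$, $\Delta_p:=\Delta_V$, and

$$f_x(p):=\varepsilon^V_{q,m}\ \text{ for }x=(q,m)\in\mathcal B,\qquad f_n(p):=h^V_n\ \text{ for }n\in\mathcal G.$$

Fixing the arguments of the $\zeta_n$ gives a continuous right inverse of $V\mapsto p^V$ through any prescribed potential. Hence the functions $f_x$ are continuous on $\mathcal P$, uniformly for $x$ in a given band. Moreover, if $V$ is a local minimiser of a functional which depends only on the bands, then $p^V$ is a local minimiser of the same functional on $\mathcal P$.

A set $S\subset\mathcal B$ is *separated at $p$* if the energies $f_x(p)$, $x\in S$, are pairwise distinct. This only means that $S$ does not contain both edges of a closed gap.

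### 2.3 Main results

Our main result is the following. Throughout, constant functions count as monotone.

**Theorem 2.2.** *For all $V,W\in H^{-1}_{\rm per,r}$, there is a continuous path $(V_t)_{t\in[0,1]}$ in $H^{-1}_{\rm per,r}$ with $V_0=V$ and $V_1=W$, such that all the functions*

$$t\mapsto\varepsilon^{V_t}_{q,m}\quad(q\in[0,1/2],\ m\ge1)\qquad\text{and}\qquad t\mapsto h_n^{V_t}\quad(n\ge1)$$

*are monotone. If $V$ and $W$ are not isospectral, the path can be chosen so that $t\mapsto p^{V_t}$ is injective.*

We turn to the inverse problem. Fix $M\ge1$ and a non-zero finite positive Borel measure $w$ on $[0,1/2]\times\{1,\dots,M\}$, with support $K$. For a continuous target $b:K\to\mathbb R$, set

$$\mathcal J_b(V):=\int_K|b(q,m)-\varepsilon^V_{q,m}|^2\,dw,\qquad\mathcal E_b(V):=\max_{(q,m)\in K}|b(q,m)-\varepsilon^V_{q,m}|.$$

The functionals of [3] correspond to the Lebesgue measure on the first band, and to a uniform measure on a grid in the first $M$ bands. The target is *realisable* if $b(q,m)=\varepsilon^W_{q,m}$ on $K$ for some $W\in H^{-1}_{\rm per,r}$.

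**Theorem 2.3.** *If $b$ is realisable, then every local minimiser $V$ of $\mathcal J_b$ on $H^{-1}_{\rm per,r}$ satisfies $\mathcal J_b(V)=0$. All sublevel sets of $\mathcal J_b$ are path-connected.*

Without realisability, $\mathcal J_b$ can have local minimisers which are not global (Section 5). This never happens in the uniform norm.

**Theorem 2.4.** *For every continuous target $b$, every local minimiser of $\mathcal E_b$ on $H^{-1}_{\rm per,r}$ is global, and all sublevel sets of $\mathcal E_b$ are path-connected.*

*Assume in addition that $\inf\mathcal E_b>0$, and that $b(n^-)\le b(n^+)$ whenever both edges of a gap $n$ lie in $K$. Then any two minimisers are isospectral.*

The condition on the edges is empty for $M=1$. We do not claim that a minimiser exists. There is none for a flat first band, by [3, Proposition 2.4 and Remark 2.5].

When $K$ is finite, one also wants to know whether a perfect fit recovers the band structure. For a finite set $S\subset\mathcal B\cup\mathcal G$, define

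$$\sigma_S(x):=(-1)^{\#\{y\in S,\ y\succ x\}},\qquad x\in\mathcal B\cup\mathcal G.$$

A function *alternates* on a finite ordered set if it does not vanish there and has opposite signs at consecutive points. Thus $\sigma_S$ alternates on $S$. Note also that $\sigma_S\sigma_T=\sigma_{S\triangle T}$, where $\triangle$ is the symmetric difference.

**Theorem 2.5.** *Let $V\in H^{-1}_{\rm per,r}$, and let $S\subset\mathcal B$ be a set of $Q\ge1$ points, separated at $p^V$. The following are equivalent.*

1. *Some potential which is not isospectral to $V$ has the same eigenvalues as $V$ on $S$.*
2. *There is a set $G$ of $Q$ gaps such that $\sigma_{G\cup S}$ takes the same value at all the gaps of $G$ which are closed for $V$.*

*In particular, suppose that $S$ lies in the first band. Then the eigenvalues on $S$ determine all the bands of $V$ if and only if $V$ has a finite number $g$ of open gaps and*

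$$Q\ge g+g_{\rm odd}+2.\tag{2.1}$$

*Here $g_{\rm odd}$ is the number of maximal blocks of consecutive open gaps which have odd length and do not contain the first gap.*

So $2g+2$ values of the first band, at arbitrary quasi-momenta, single out a $g$-gap band structure among those of all $H^{-1}$ potentials. For $g=0$ and the two ends of the band, this is the known fact that only constant potentials have a first band of maximal length (see [5]).

All four theorems rest on the following rule of signs.

**Proposition 2.6.** *Let $p\ne p'$ in $\mathcal P$, and let $S\subset\mathcal B$ be a set of $Q\ge1$ points, separated at $p$. Then there is a set $I\subset S\cup\mathcal G$ of $Q$ points on which the function*

$$x\mapsto\sigma_S(x)\big(f_x(p')-f_x(p)\big)$$

*alternates.*

For instance, if the sequence $h^W-h^V$ is non-zero and changes sign $N$ times, then the first bands of $V$ and $W$ meet at no more than $N+1$ points.

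**Remark 2.7.** Proposition 2.1 also holds for $L^2$ potentials, with $\ell^2$ replaced by the space defined by $\sum n^2|\zeta_n|^2<\infty$ [10, 15]. Our statements and proofs then carry over unchanged to $L^2_{\rm per}$. They do not cover minimisation under the constraint $V\ge-B$, or over trigonometric polynomials of a fixed degree as in the computations of [3].

## 3 Proof of Theorem 2.2 and Proposition 2.6

### 3.1 Preliminary lemmas

**Lemma 3.1.** *If $p\neq p'$, then each band contains only finitely many points $x$ with $f_x(p)=f_x(p')$.*

*Proof.* At such a point $x=(q,m)$, both discriminants take the value $\cos(2\pi q)$ at the energy $f_x(p)$. If there were infinitely many such points in one band, the entire functions $\Delta_p$ and $\Delta_{p'}$ would agree on an infinite bounded set, hence everywhere. Near $-\infty$, both $k_p$ and $k_{p'}$ take values in $i(0,\infty)$, where the cosine is injective. Thus $k_p=k_{p'}$, and $p=p'$. ∎

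The next lemma compares two band structures with nested domains.

**Lemma 3.2.** *Let $p=(e,h)$ and $\hat p=(0,\hat h)$ in $\mathcal P$ satisfy $h_n\le\hat h_n$ for all $n$. Let $\hat\gamma_n\subset\mathbb R$ be the $n$-th spectral gap of $\hat p$, a possibly empty open interval. There are $a\in\mathbb R$ and a continuous function $\mu\ge0$ on $\mathbb R$, with $\int\mu(t)(1+t^2)^{-1}dt<\infty$, such that:*

1. *$\mu$ vanishes outside $\bigcup_n\hat\gamma_n$, and it vanishes identically on $\hat\gamma_n$ if and only if $h_n=\hat h_n$;*
2. *for all $x\in\mathcal B$, with $z:=f_x(\hat p)$, we have the absolutely convergent representation*

$$f_x(p)=a+z+\int_{\mathbb R}\left(\frac1{t-z}-\frac t{1+t^2}\right)\mu(t)\,dt.\tag{3.1}$$

*Proof.* The inclusion $\Omega(\hat h)\subset\Omega(h)$ extends continuously to the boundaries, with the sides of the slits distinguished. Hence $\phi:=k_p^{-1}\circ k_{\hat p}$ is a holomorphic map from $\mathbb C_+$ to itself, continuous up to $\mathbb R$. By Proposition 2.1, it satisfies $\phi(f_x(\hat p))=f_x(p)$ for $x\in\mathcal B$, it is real outside the gaps $\hat\gamma_n$, and $\phi(z)/z\to1$ as $z\to-\infty$.

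Set $\mu:=\pi^{-1}\operatorname{Im}\phi$ on $\mathbb R$. For $t\in\hat\gamma_n$, we have $k_{\hat p}(t)=\frac n2+iv(t)$, where $v$ has range $(0,\hat h_n]$. This point is interior to $\Omega(h)$ exactly when $v(t)>h_n$. So $\mu(t)>0$ if and only if $v(t)>h_n$, which gives the first assertion.

Since $\phi$ is continuous up to $\mathbb R$, the measure in its Herglotz representation is $\mu(t)dt$. Thus

$$\phi(z)=a+\beta z+\int_{\mathbb R}\left(\frac1{t-z}-\frac t{1+t^2}\right)\mu(t)\,dt$$

on $\mathbb C_+$, and at all real points outside the support of $\mu$. This support lies in $(0,\infty)$, so the integral is $o(|z|)$ as $z\to-\infty$, and $\beta=1$.

It remains to treat an endpoint $z$ of a non-empty gap $\hat\gamma_n$. We approach $z$ from the adjacent band. The integral of $\mu(t)/(t-z)$ over $\hat\gamma_n$ passes to the limit by monotone convergence, and the remaining terms by dominated convergence. The limit is finite because $\phi$ is continuous. ∎

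### 3.2 Proof of Proposition 2.6

Write $p=(e,h)$, $p'=(e',h')$ and $D(x):=f_x(p')-f_x(p)$. If $h=h'$, then $D$ is a non-zero constant on $\mathcal B$, and we take $I=S$. We now assume $h\ne h'$. The case $Q=1$ is then obvious, so let $Q\ge2$.

Set $\hat h_n:=\max(h_n,h_n')$ and $\hat p:=(0,\hat h)$. Lemma 3.2, applied to $p$ and to $p'$, gives two densities $\mu$ and $\mu'$. On each gap $\hat\gamma_n$, at least one of them vanishes. Their difference $\rho:=\mu-\mu'$ therefore has the following property: on $\hat\gamma_n$, it vanishes identically if $D(n)=0$, and otherwise $D(n)\rho$ is non-negative and not identically zero.

Let $x_1\prec\dots\prec x_Q$ be the points of $S$, and $z_j:=f_{x_j}(\hat p)$. Every gap which is open for $p$ is open for $\hat p$, so $z_1<\dots<z_Q$. By (3.1), there is a constant $\alpha$ such that

$$D(x_j)=\alpha-\int_{\mathbb R}\left(\frac1{t-z_j}-\frac t{1+t^2}\right)\rho(t)\,dt,\qquad1\le j\le Q.\tag{3.2}$$

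Let $\omega(t):=\prod_j(t-z_j)$. For a real polynomial $P$ of degree at most $Q-2$, we have

$$\frac{P(t)}{\omega(t)}=\sum_{j=1}^Q\frac{P(z_j)}{\omega'(z_j)}\frac1{t-z_j}\qquad\text{and}\qquad\sum_{j=1}^Q\frac{P(z_j)}{\omega'(z_j)}=0.$$

Multiplying (3.2) by $P(z_j)/\omega'(z_j)$ and summing, we obtain

$$\sum_{j=1}^QP(z_j)\frac{D(x_j)}{\omega'(z_j)}+\sum_{n\ge1}\int_{\hat\gamma_n}P(t)\frac{\rho(t)}{\omega(t)}\,dt=0.\tag{3.3}$$

The sign of $\omega'(z_j)$ is $\sigma_S(x_j)$, and the sign of $\omega$ on $\hat\gamma_n$ is $\sigma_S(n)$.

To each $x\in S\cup\mathcal G$ with $D(x)\ne0$, attach the non-empty set $Z_x:=\{z_j\}$ if $x=x_j$, or $Z_x:=\hat\gamma_n$ if $x=n$. These sets are disjoint, and lie on the real line in the order $\prec$.

Assume that $\sigma_SD$ alternates on no set of $Q$ points. The sets $Z_x$ then form at most $Q-1$ consecutive groups, on each of which $\sigma_SD$ has a constant sign. Placing one root between any two consecutive groups (possibly at a common endpoint), we get a polynomial $P\ne0$ of degree at most $Q-2$ such that $\sigma_S(x)D(x)P\ge0$ on $Z_x$ for every $x$. All the terms and integrands in (3.3) are then non-negative, so they all vanish. This gives $\rho=0$, hence $h=h'$, a contradiction. ∎

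### 3.3 Elementary deformations

The rule of signs has a local converse. One can move $d$ slits while $d$ eigenvalues stay fixed, and the directions in which the other eigenvalues move are then known.

**Lemma 3.3.** *Let $p\in\mathcal P$. Let $G\subset\mathcal G$ and $Y\subset\mathcal B$ be finite sets of the same cardinality, with $Y$ separated at $p$. Let $\chi$ be one of the two functions $\pm\sigma_{G\cup Y}$, and assume that $\chi(n)=+1$ at every gap $n\in G$ which is closed for $p$. Then there are points $p'\neq p$, arbitrarily close to $p$, such that $f_x(p')-f_x(p)$*

1. *vanishes for $x\in Y$ and for $x\in\mathcal G\setminus G$;*
2. *is non-zero and has the sign $\chi(x)$ for $x\in G$, and for every $x\in\mathcal B\setminus Y$ such that $Y\cup\{x\}$ is separated at $p$.*

*Proof.* Write $p=(e,h)$ and $d:=\#G$. If $d=0$, then $\chi$ is constant, and it suffices to shift $e$. Let $d\ge1$, and fix $y_0\in Y$. For small $\delta>0$, consider the sphere $\Sigma:=\{u\in\mathbb R^G,\ |u|=\delta\}$. For $u\in\Sigma$, let $p(u)$ have the heights

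$$h_n+\chi(n)\max(u_n,0)\quad(n\in G),\qquad h_n\quad(n\notin G),$$

and let its first coordinate be determined by $f_{y_0}(p(u))=f_{y_0}(p)$. The heights are non-negative by the assumption on $\chi$. The map $u\mapsto p(u)$ is continuous, and tends uniformly to $p$ as $\delta\to0$. In particular, $Y$ is separated at every $p(u)$ when $\delta$ is small.

We apply the Borsuk–Ulam theorem to the map $u\mapsto(f_y(p(u)))_{y\in Y\setminus\{y_0\}}$ from $\Sigma$ to $\mathbb R^{d-1}$. It gives $u\in\Sigma$ such that

$$f_y(p(u))=f_y(p(-u))\quad\text{for all }y\in Y.$$

(For $d=1$, any $u$ will do.) The heights of $p(u)$ and $p(-u)$ differ by $\chi(n)u_n$ for $n\in G$, and agree elsewhere. By Proposition 2.6 with $S=Y$, the function

$$n\mapsto\sigma_Y(n)\chi(n)u_n=\pm\sigma_G(n)u_n$$

alternates on the whole of $G$. Hence the $u_n$ are all non-zero and have the same sign. Replacing $u$ by $-u$ if needed, we may assume that they are positive. Then $p(-u)=p$, and $p':=p(u)$ has the required properties on $Y\cup\mathcal G$.

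Finally, let $x\in\mathcal B\setminus Y$ be such that $S:=Y\cup\{x\}$ is separated at $p$. On $S\cup\mathcal G$, the difference $D:=f(p')-f(p)$ vanishes outside the $d+1$ points of $G\cup\{x\}$. By Proposition 2.6, $\sigma_SD$ alternates on $G\cup\{x\}$. So does $\sigma_S\chi=\pm\sigma_{G\cup\{x\}}$. These two functions have the same signs on $G$, hence also at $x$. ∎

### 3.4 Proof of Theorem 2.2

Let $p:=p^V$ and $p^*:=p^W$, and assume first that $p\ne p^*$. Let $\mathcal C\subset\mathcal P$ be the set of points whose coordinates $e,h_1,h_2,\dots$ all lie between those of $p$ and $p^*$. The heights in $\mathcal C$ are dominated by a fixed sequence of $\ell^2$. So $\mathcal C$ is compact, and its topology is given by the distance

$$\operatorname{dist}\big((e,h),(e',h')\big):=c\Big(|e-e'|+\sum_{n\ge1}2^{-n}|h_n-h_n'|\Big).$$

We choose $c>0$ so that $\operatorname{dist}(p,p^*)=1$, and set $\tau(r):=\operatorname{dist}(p,r)$.

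Let $S_1\subset S_2\subset\cdots$ be finite subsets of $\{(0,1)\}\cup\mathcal B^\circ$ which contain the band point $(0,1)$, and whose union is dense in $\mathcal B$. They are separated at every point of $\mathcal P$. We write $r\le_Nr'$ if, for all $x\in S_N\cup\mathcal G$, the four numbers

$$f_x(p),\quad f_x(r),\quad f_x(r'),\quad f_x(p^*)$$

form a monotone sequence. This relation is closed and transitive. Since $f_{(0,1)}$ is the coordinate $e$, it implies that $r,r'\in\mathcal C$ and that

$$\operatorname{dist}(r,r')=\tau(r')-\tau(r).\tag{3.4}$$

*Step 1. If $r\le_Np^*$ and $r\ne p^*$, then there are points $r'\ne r$, arbitrarily close to $r$, with $r\le_Nr'$.*

Let $I$ be given by Proposition 2.6 for $r$, $p^*$ and $S_N$. The sets $G:=I\cap\mathcal G$ and $Y:=S_N\setminus I$ have the same cardinality. On $I$, the sign of $f(p^*)-f(r)$ is one of the two functions

$$\chi=\pm\sigma_{S_N}\sigma_I=\pm\sigma_{G\cup Y}.$$

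If $n\in G$ is closed for $r$, then $f_n(p^*)>0=f_n(r)$, so $\chi(n)=+1$. Lemma 3.3 therefore applies at $r$. It moves each $f_x$ with $x\in I$ strictly towards $f_x(p^*)$, and fixes the other $f_x$ with $x\in S_N\cup\mathcal G$. As $I$ is finite, there is no overshoot when $r'$ is close to $r$.

*Step 2. If $r\le_Np^*$ and $\tau(r)\le t\le1$, then there is $r'$ with $r\le_Nr'$ and $\tau(r')=t$.*

The set $\{r',\ r\le_Nr',\ \tau(r')\le t\}$ is compact and contains $r$. Let $r'$ maximise $\tau$ on it. If $\tau(r')<t$, then $r'\ne p^*$. Step 1 at $r'$, together with (3.4), then contradicts maximality.

*Step 3. Passage to the limit.*

Starting from $r_N(0):=p$, Step 2 gives points $r_N(t)$, for $t\in2^{-N}\mathbb Z\cap[0,1]$, which increase for $\le_N$ and satisfy $\tau(r_N(t))=t$. By (3.4), $r_N(1)=p^*$. Along a diagonal subsequence, $r_N(t)$ converges to some $p(t)\in\mathcal C$ for every dyadic $t$. For dyadic $t\le t'$, we get

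$$\operatorname{dist}(p(t),p(t'))=t'-t,\qquad p(t)\le_Np(t')\ \text{ for all }N.$$

Hence $p(\cdot)$ extends to a continuous injective path from $p$ to $p^*$, for which these relations hold for all $t\le t'$. So $t\mapsto f_x(p(t))$ is monotone for every $x\in\mathcal G\cup\bigcup_NS_N$. Every other band point is a limit of points of $\bigcup_NS_N$, the bands are continuous in $q$, and a pointwise limit of monotone functions is monotone. The same therefore holds for all $x\in\mathcal B$.

*Step 4. Lifting to potentials.*

Write $p(t)=(e(t),h(t))$, taking the constant path if $p=p^*$. Let $\theta_n$ and $\theta_n^*$ be arguments of $\zeta_n^V$ and $\zeta_n^W$, and set

$$\zeta_n(t):=h_n(t)\exp\big(i(1-t)\theta_n+it\theta_n^*\big).$$

The path $\zeta(\cdot)$ is continuous in $\ell^2$ by dominated convergence. The potentials $V_t$ associated with $(e(t),\zeta(t))$ by Proposition 2.1 have all the required properties. ∎

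## 4 Proof of Theorems 2.3, 2.4 and 2.5

We regard $\mathcal J_b$ and $\mathcal E_b$ as functions on $\mathcal P$ when convenient.

### 4.1 A preliminary lemma

Theorem 2.2 gives paths along which the error does not increase. To exclude local minima, we must deal with intervals on which it is constant.

**Lemma 4.1.** *Let $t\mapsto p(t)\in\mathcal P$ be continuous and injective on an interval of positive length. Let $A\subset\mathcal B$ be finite and non-empty. Assume that the energies $f_x(p(t))$, $x\in A$, do not depend on $t$, and take $Q$ distinct values. Then some $p(t)$ has at least $Q$ open gaps.*

*Proof.* Assume the contrary, and choose $t$ for which the number of open gaps is maximal. For $t'\ne t$ close to $t$, these gaps stay open, so no other gap is open. Let $S\subset A$ contain one point for each of the $Q$ energies. Then $f(p(t'))-f(p(t))$ is non-zero at fewer than $Q$ points of $S\cup\mathcal G$. This contradicts Proposition 2.6. ∎

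### 4.2 Proof of Theorem 2.3

Let $W$ realise $b$, and set $p^*:=p^W$. Along the path of Theorem 2.2 from any potential to $W$, the error $|b(x)-f_x|$ is non-increasing for every $x\in K$. So the sublevel sets are path-connected.

Assume that $p$ is a local minimiser with $\mathcal J_b(p)>0$, and let $p(\cdot)$ be the injective monotone path from $p$ to $p^*$. There is $t_0>0$ such that, for $t\le t_0$, we have $\mathcal J_b(p(t))=\mathcal J_b(p)$, and $p(t)$ is again a local minimiser. Since $f_x(p(t))$ lies between $f_x(p)$ and $b(x)$, this forces $f_x(p(t))=f_x(p)$ for $w$-almost every $x$, hence for all $x\in K$ by continuity. By Lemma 3.1, $K$ is finite.

Let $Q$ be the number of distinct energies $f_x(p)$, $x\in K$. Lemma 4.1 gives a local minimiser $r$ with the same energies on $K$, and with at least $Q$ open gaps. Choose $x\in K$ such that $E:=f_x(r)\ne b(x)$. Let $Y_0\subset K$ contain one point for each of the $Q-1$ energies other than $E$, and let $G_0$ be a set of $Q-1$ open gaps of $r$.

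Suppose first that $x$ is the only point of $K$ with energy $E$. We apply Lemma 3.3 at $r$ with $G_0$ and $Y_0$, choosing $\chi(x)$ to be the sign of $b(x)-E$. The eigenvalue at $x$ moves towards $b(x)$. Every other point of $K$ either belongs to $Y_0$, or shares a closed gap with a point of $Y_0$, and that gap stays closed. So the other eigenvalues on $K$ are unchanged, and $\mathcal J_b$ decreases strictly.

Otherwise, $x$ is an edge of a closed gap $n$ with $n^-,n^+\in K$. Since $b$ is realisable, $b(n^-)\le b(n^+)$. These two numbers are not both equal to $E$, so $b(n^+)>E$ or $b(n^-)<E$. In the first case, we apply Lemma 3.3 with

$$G:=G_0\cup\{n\},\qquad Y:=Y_0\cup\{n^-\},\qquad\chi(n)=+1.$$

The gap $n$ opens while its lower edge stays fixed. Its upper edge thus moves up, towards $b(n^+)$, and as before the other eigenvalues on $K$ are unchanged. In the second case, we use $Y:=Y_0\cup\{n^+\}$ instead, and the lower edge moves down.

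In all cases, there are points arbitrarily close to $r$ where $\mathcal J_b$ is smaller. This is a contradiction. ∎

### 4.3 Proof of Theorem 2.4

Along a path given by Theorem 2.2, we have $\mathcal E_b(V_t)\le\max(\mathcal E_b(V_0),\mathcal E_b(V_1))$. So the sublevel sets are path-connected.

Let $p$ be a local minimiser. We may assume that $\eta:=\mathcal E_b(p)>0$. Suppose that some gap $n$ satisfies

$$n^-,n^+\in K\qquad\text{and}\qquad b(n^-)-b(n^+)=2\eta.\tag{4.1}$$

Since $f_{n^-}\le f_{n^+}$ on $\mathcal P$, we then have $\mathcal E_b\ge\eta$ everywhere, and $p$ is a global minimiser. Besides, (4.1) is excluded by the additional assumption of the theorem. It is therefore enough to prove that, if no gap satisfies (4.1), there is no $p^*\ne p$ with $\mathcal E_b(p^*)\le\eta$. Assume that such a point $p^*$ exists, and let $p(\cdot)$ be the injective monotone path from $p$ to $p^*$.

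*Step 1. A local minimiser with enough open gaps.*

There is $t_0\in(0,1)$ such that $p(t)$ is a local minimiser with error $\eta$ for all $t\le t_0$. For $0<t<1$, the sets

$$A_t:=\{x\in K,\ f_x(p(t))=f_x(p)\},\qquad A^*_t:=\{x\in K,\ f_x(p(t))=f_x(p^*)\}$$

are finite by Lemma 3.1. At every other point of $K$, the value $f_x(p(t))$ lies strictly between $f_x(p)$ and $f_x(p^*)$, so the error there is less than $\eta$.

By monotonicity, $A_t$ decreases and $A_t^*$ increases with $t$. Both sets are thus constant on some subinterval of $(0,t_0]$ of positive length. On this subinterval, the energies on $A_t\cup A_t^*$ are constant, and Lemma 4.1 applies. We obtain a local minimiser $r$ with the following properties. The error $\eta$ is attained at finitely many points $x_1\prec\dots\prec x_N$, and $r$ has at least as many open gaps as there are distinct energies $f_{x_j}(r)$.

*Step 2. Choice of a deformation.*

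Let $s_j$ be the sign of $b(x_j)-f_{x_j}(r)$. We call $(x_j,x_{j+1})$ an *edge pair* if it consists of the two edges of a gap, and a *regular pair* otherwise. Let $R$ be the number of regular pairs, and $R'$ the number of edge pairs whose gap is open. The number of distinct energies $f_{x_j}(r)$ is $1+R+R'$. Hence $r$ has at least $R$ open gaps which do not come from an edge pair.

Let $G$ consist of $R$ such gaps, together with the gaps of all the edge pairs for which $s_j\ne s_{j+1}$. For each regular pair, we put in $Y$ either one point of $\mathcal B^\circ$ lying strictly between $x_j$ and $x_{j+1}$, or none. We make this choice so that the number of elements of $G\cup Y$ between $x_j$ and $x_{j+1}$ is odd exactly when $s_j\ne s_{j+1}$. At this stage, $\#Y\le R\le\#G$. We complete $Y$ with interior points of the band $M+1$ until $\#Y=\#G$.

By construction, one of the functions $\chi=\pm\sigma_{G\cup Y}$ satisfies $\chi(x_j)=s_j$ for all $j$. A closed gap $n\in G$ comes from an edge pair with $s_j\ne s_{j+1}$. The case $(s_j,s_{j+1})=(+1,-1)$ would give (4.1). Hence $\chi(n)=\chi(n^+)=s_{j+1}=+1$, and Lemma 3.3 applies at $r$. Since $Y\subset\mathcal B^\circ$, it gives points $r'$ arbitrarily close to $r$ such that $f_x(r')-f_x(r)$ has the sign $\chi(x)$ for all $x\in\mathcal B\setminus Y$.

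*Step 3. The error decreases.*

Choose an open neighbourhood $U_j$ of $x_j$ in $K$, disjoint from $Y$, on which $\chi=s_j$ and $s_j(b(x)-f_x(r))>\eta/2$. For $r'$ close to $r$, we have on $U_j$

$$0<s_j\big(b(x)-f_x(r')\big)<s_j\big(b(x)-f_x(r)\big)\le\eta.$$

On the compact set $K\setminus\bigcup_jU_j$, the error of $r$ is bounded by a constant less than $\eta$, and the same holds for $r'$ close to $r$. Thus $\mathcal E_b(r')<\eta$, which contradicts the local minimality of $r$. ∎

### 4.4 Proof of Theorem 2.5

Let $W$ be as in the first assertion. The set given by Proposition 2.6 for $p^V$, $p^W$ and $S$ contains no point of $S$, so it is a set $G$ of $Q$ gaps. On $G$, the sign of $h^W-h^V$ is $\pm\sigma_S\sigma_G=\pm\sigma_{G\cup S}$. This sign is positive at the gaps which are closed for $V$, which gives the second assertion. The converse is Lemma 3.3 with $Y=S$.

Now let $S$ lie in the first band, so that $\sigma_{G\cup S}=\sigma_G$ on $\mathcal G$. The second assertion then says that some sequence of signs $(a_n)_{n\ge1}$, equal to $+1$ at all closed gaps, changes sign at least $Q-1$ times. If infinitely many gaps are open, such a sequence exists for every $Q$.

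Otherwise, we count sign changes block by block. A maximal block of $L$ open gaps which contains the first gap allows at most $L$ changes. Any other maximal block of length $L$ lies between two signs $+1$, so it allows an even number of changes, at most $L+1$. Its maximum is $L$ for even $L$, and $L+1$ for odd $L$. These maxima can be attained simultaneously, so the largest number of sign changes is $g+g_{\rm odd}$. The second assertion therefore fails exactly when (2.1) holds. ∎

## 5 A spurious minimum for an unrealisable target

We finally show that Theorem 2.3 needs its hypothesis. Let $w$ be the counting measure on the four ends of the first two bands,

$$x_1=(0,1),\qquad x_2=(\tfrac12,1),\qquad x_3=(\tfrac12,2),\qquad x_4=(0,2).$$

Up to a constant factor, $\mathcal J_b$ is the functional of [3, Section 4.1] with two bands and two quasi-momenta.

**Proposition 5.1.** *Let $b$ take the values $-3T$, $\frac14+2T$, $\frac14-2T$ and $1+3T$ at $x_1,\dots,x_4$. For $T$ large enough, $V=0$ is a local minimiser of $\mathcal J_b$ which is not global.*

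*Proof.* Let $F(V)\in\mathbb R^4$ be the vector of the four eigenvalues, so that $F(0)=(0,\frac14,\frac14,1)$. Let $L_1$ and $L_2$ be the lengths of the first two bands, and $\gamma$ the length of the first gap. Expanding the squares gives

$$\mathcal J_b(V)-\mathcal J_b(0)=|F(V)-F(0)|^2+2T\Lambda(V),\qquad\Lambda:=3\left(\tfrac14-L_1\right)+3\left(\tfrac34-L_2\right)-\gamma.$$

It suffices to show that $\Lambda\ge0$ near $V=0$, and that $\Lambda$ takes a negative value.

If $h^V=0$, then $\Lambda(V)=0$. Let $h^V\ne0$. We apply Proposition 2.6 with $S=\{x_1,x_2\}$ to the constant potential having the same eigenvalue as $V$ at $x_1$, and to $V$. The sequence $(L_1-\frac14,h_1^V,h_2^V,\dots)$ must change sign, so $L_1<\frac14$. The same argument with $S=\{x_3,x_4\}$ gives $L_2<\frac34$.

We next use the Lamé potential $2\kappa\operatorname{sn}^2(\cdot\,|\,\kappa)$, with parameter $\kappa\in(0,1)$. It has period $2\mathbf K(\kappa)$, where $\mathbf K$ is the complete elliptic integral of the first kind. Its spectrum is $[\kappa,1]\cup[1+\kappa,\infty)$, and only its first gap is open (see e.g. [14]). After rescaling to the period $2\pi$, we get, as $\kappa\to0$,

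$$L_1(\kappa)=\frac{\mathbf K(\kappa)^2}{\pi^2}(1-\kappa)=\frac14-\frac\kappa8+O(\kappa^2),\qquad\gamma(\kappa)=\frac{\mathbf K(\kappa)^2}{\pi^2}\kappa=\frac\kappa4+O(\kappa^2).$$

Let $V$ be close to $0$, with $h^V\ne0$. There is a small $\kappa>0$ with $L_1(\kappa)=L_1(V)$. Let $U$ be the corresponding rescaled Lamé potential, shifted so as to have the same eigenvalues as $V$ at $x_1$ and $x_2$. By Proposition 2.6 with $S=\{x_1,x_2,x_3\}$, either $U$ and $V$ are isospectral, or the sequence

$$h_1^U-h_1^V,\quad\gamma(V)-\gamma(\kappa),\quad h_2^V,\quad h_3^V,\quad\dots$$

changes sign twice. In both cases, $\gamma(V)\le\gamma(\kappa)$. Hence

$$\Lambda(V)\ge3\left(\tfrac14-L_1(\kappa)\right)-\gamma(\kappa)=\frac\kappa8+O(\kappa^2)>0.$$

On the other hand, $\Lambda\le3-\gamma$, and $\gamma(\kappa)\to\infty$ as $\kappa\to1$. So $\Lambda$ takes negative values. ∎
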